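# Risk-aware Stochastic Shortest Path with Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study risk-aware control of *one-exit recursive Markov decision processes* with positive costs: tasks call subtasks, the call stack is unbounded, and calls return no value. Expected total cost can be minimized task by task. Conditional value-at-risk (CVaR) cannot, since the best action depends on the contents of the stack, and unrolling the system may produce doubly exponentially many stacks. We show that the optimal CVaR at threshold $t$ can nevertheless be approximated within a factor $1+\varepsilon$, together with a policy, in deterministic time
$$\big(2/(\varepsilon t)\big)^{O(\varepsilon^{-2}\log(2/t))}\cdot n^{O(1)},$$
where $n$ is the binary input size. For each fixed threshold, this is an efficient polynomial-time approximation scheme. We also show that no fully polynomial scheme exists unless $\mathrm{P}=\mathrm{NP}$. The algorithm plans against a random sample of the stack, and the main step of the analysis shows that the planner cannot profit much from sampling errors.

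## 1 Introduction

In the *stochastic shortest path* (SSP) problem, a controller steers a Markov decision process (MDP) to a goal while keeping the accumulated cost small (Bertsekas and Tsitsiklis 1991). When a single expensive execution is a concern, the mean cost is a poor criterion. A common replacement is *conditional value-at-risk* (CVaR), the mean over the worst fraction $t$ of executions. Meggendorfer (2022) solves CVaR minimization for finite SSP exactly, by unrolling the MDP up to a cost bound of possibly exponential size.

Many systems are not finite. Randomized programs call procedures, and hierarchical plans split tasks into subtasks. *One-exit recursive MDP*, also known as controlled stochastic context-free grammars, are a basic model of such systems. Although they have infinitely many states, their optimal expected cost is computable in polynomial time when costs are positive (Etessami, Wojtczak, and Yannakakis 2019). The reason is that expectation is additive, so a subtask can be solved without knowing who called it.

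CVaR has no such locality. Whether a gamble is acceptable depends on the cost already paid, as in finite MDP. It also depends on the risks and choices still waiting on the stack. Exponentially many tasks can be pushed before the cost bound is reached, so unrolling yields a linear program of doubly exponential size. Our goal is to determine whether risk-aware control of recursive systems is tractable despite this.

**Related Work.** CVaR on finite MDP is usually handled by tracking the accumulated cost (Bäuerle and Ott 2011; Carpin, Chow, and Pavone 2016; Piribauer and Baier 2020; Meggendorfer 2022). Tracking a risk level instead (Chow et al. 2015) is inexact in general (Hau et al. 2023). These methods enumerate the states.

For one-exit recursive MDP, polynomial-time algorithms are known for expected cost and for approximating termination probabilities (Etessami, Stewart, and Yannakakis 2020). Both objectives have optimal policies that ignore the stack below the current task. With several exits, basic questions become undecidable (Etessami and Yannakakis 2015). Variances and tail bounds have been studied for recursive systems without control (Esparza, Kučera, and Mayr 2005; Brázdil et al. 2015). Approximation schemes for stochastic combinatorial problems (Li and Yuan 2013; Fu, Li, and Xu 2018) are close in spirit, but treat polynomially many explicitly listed items or stages.

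We borrow several ideas. Replacing a deadline by a few random events is the randomization technique of Carr (1998). Our stack summary is an estimator in the style of Horvitz and Thompson (1952). Approximate Pareto sets are due to Papadimitriou and Yannakakis (2000), and Meggendorfer (2022) suggests using them for CVaR. Ben-Eliezer and Yogev (2020) analyze sampling against an adaptive opponent on a stream. Our controller can also pop sampled entries and try again, which calls for a different argument.

**Contributions & Novelty.** For one-exit recursive MDP with positive costs and any fixed threshold, we give what is, to our knowledge, the first polynomial-time approximation scheme for CVaR (Theorem 1). It needs no bound on the recursion depth, the horizon, or the magnitudes of costs and probabilities, and the exponent of the input size is an absolute constant. We then prove that a dependence on $1/\varepsilon$ of exponential type is unavoidable under the exponential time hypothesis (Theorem 3). The results are theoretical: our constants are far too large for direct implementation.

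## 2 Preliminaries

**Recursive SSP.** An instance consists of a finite set of *tasks*, an initial task $\hat X$, and a finite nonempty set $A(X)$ of actions for each task $X$. An action $a$ has a positive integer cost $C(a)$ and an explicitly listed rational distribution $\Delta(a,\cdot)$ over finite words of tasks. Numbers are written in binary.

A state is a word of tasks, the *stack*, with its top on the left. In state $Xw$, the controller chooses $a\in A(X)$, pays $C(a)$, and moves to $vw$ with probability $\Delta(a,v)$. The run starts in $\hat X$ and ends when the stack is empty. This is the grammar presentation of one-exit recursive MDP. If all words $v$ have length at most one, it is a finite SSP.

A *policy* may use the whole history and private coin tosses. We write $R$ for the total cost, which is infinite on infinite runs.

**Expected Cost.** Let $e(w)$ be the optimal expected cost from stack $w$. We use the following results of Etessami, Wojtczak, and Yannakakis (2019). The function $e$ is additive over the stack and satisfies
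$$e(X)=\min_{a\in A(X)}\Big(C(a)+\sum_v\Delta(a,v)\,e(v)\Big).$$
Its values are rational or infinite. They can be computed in polynomial time, together with an optimal policy $\pi^{\mathrm{E}}$ that looks only at the top task.

**Conditional Value-at-Risk.** For $0<t<1$ and an integrable random variable $W$, we have (Rockafellar and Uryasev 2002)
$$\mathrm{CVaR}_t(W)=\min_{b\in\mathbb R}\Big(b+\tfrac1t\,\mathbb E[(W-b)^+]\Big).\tag{1}$$
The minimum is attained at every $b$ with $\Pr[W>b]\le t\le\Pr[W\ge b]$. CVaR is monotone, subadditive and positively homogeneous, and it commutes with adding constants. By (1), it is concave in the distribution of $W$. For $W\ge0$, it lies between $\mathbb E[W]$ and $\mathbb E[W]/t$. We set it to $\infty$ if the mean is infinite.

**Assumptions.** If $e(\hat X)=\infty$, then every policy has infinite CVaR. We therefore assume $e(\hat X)<\infty$. We delete all tasks with infinite $e$ and all actions that can call them, since policies of finite mean never use these.

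**Problem Statement.** We want to approximate $\mathrm{CVaR}^*_t=\inf_\pi \mathrm{CVaR}^\pi_t(R)$. Our main result is the following.

**Theorem 1.** *There is a deterministic algorithm that, given a recursive SSP and rationals $t,\varepsilon\in(0,1)$ of total encoding length $n$, computes a rational $U$ and a finite description of a randomized policy $\pi$ with*
$$\mathrm{CVaR}^*_t\le \mathrm{CVaR}^\pi_t(R)\le U\le(1+\varepsilon)\,\mathrm{CVaR}^*_t .$$
*It runs in time $(2/(\varepsilon t))^{O(\varepsilon^{-2}\log(2/t))}\cdot n^{O(1)}$.*

## 3 Ticks & Uniform Costs

We begin with two examples that show what a summary of the stack has to achieve.

**Example 1.** Let $t=1/10$. Task $Y$ has a safe action of cost $2$. It also has a risky action of total cost $9$ with probability $1/10$ and $1$ otherwise. Task $Z$ costs $11$, while task $Z'$ costs $101$ with probability $1/10$ and $1$ otherwise.

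From stack $YZ$, the safe and risky actions give CVaR $13$ and $20$. From stack $YZ'$, they give $103$ and $102.8$. The best action differs, although the top task, the cost paid, and the expected remaining cost all agree.

**Example 2.** Task $X$ costs $1$. It is replaced by $XX$ with probability $(1-2^{-n})/2$ and finishes otherwise. Then $e(X)=2^n$, and calls can be nested exponentially deep before this much cost is paid. We therefore cannot afford an error bound that grows with the number of nested calls.

**Uniform Costs.** Multiply all costs by an integer that is at least $2$, to be fixed in Section 3.4. Introduce a task $\bullet$ that costs $1$ and finishes. Make each original action $a$ free, and replace each of its outcomes $v$ by $\bullet^{C(a)}v$. Using repeated doubling, polynomially many auxiliary tasks with one free deterministic action each turn every outcome into a pair $YZ$.

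This preserves the achievable cost distributions up to the scaling. Every infinite run executes $\bullet$ infinitely often. All tasks have $0<e(X)<\infty$, and for $X\neq\bullet$,
$$e(X)=\min_{a\in A(X)}\sum_{YZ}\Delta(a,YZ)\,\big(e(Y)+e(Z)\big).\tag{2}$$

**Ticks.** Fix a rational $\lambda\in(0,1]$. Each execution of $\bullet$ independently produces a *tick* with probability $\lambda$. Let $N$ be the total number of ticks, so that $\mathbb E[N]=\lambda\,\mathbb E[R]$. A policy may observe the ticks, because it can generate them with its own coins.

**Lemma 1.** *For $0<\gamma<1$ and every policy of finite mean,*
$$(1-\gamma)\lambda\,\mathrm{CVaR}_t(R)-\frac{\ln(1/t)}{\gamma}\;\le\;\mathrm{CVaR}_t(N)\;\le\;(1+\gamma)\lambda\,\mathrm{CVaR}_t(R)+\frac{\ln(1/t)}{\gamma}.$$

Proofs not given in the main text are in the Appendix. In Sections 3.1–3.3 and their proofs, **we measure $e$ in ticks**, that is, we multiply it by $\lambda$. Thus $e(\bullet)=\lambda$, and (2) still holds.

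### 3.1 Penalties and Lotteries

Fix integers $K,k\ge2$. For $f:\mathbb N_0\to\mathbb R$, write $f'(i)=f(i+1)-f(i)$ for its *slopes*. The set of *penalties* is
$$\mathcal F=\{f \mid 1\le f'(i)\le K\text{ for all } i,\text{ and } f'(i)=K\text{ for } i\ge k\}.$$
It is convex and closed under pointwise minima and limits. Most of our work goes into the following theorem. Penalties need not be convex.

**Theorem 2.** *Let $1/\eta\ge6$ be an integer, and let $f_0\in\mathcal F$ have integer slopes and $f_0(0)=0$. One can compute a number $V$ and a policy $\pi$ with*
$$V\le(1+\eta)\inf_\sigma\mathbb E^\sigma[f_0(N)]\qquad\text{and}\qquad\mathbb E^\pi[f_0(N)]\le(1+8\eta)\,V .$$
*The running time is $(Kk/\eta)^{O(k)}$ times a polynomial in the encoding length of the instance and $\lambda$.*

We use the parameters
$$H=\frac{kK}{\eta},\qquad h=\frac{\eta^2}{16K^3H^2},\qquad L=\frac{H+1}{h}+2,\qquad \delta=\frac{\eta}{L}.\tag{3}$$
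The numbers $H$, $1/h$, $L$ and $1/\delta$ are integers bounded by a polynomial in $Kk/\eta$.

Let $\mathcal F_\delta$ consist of the penalties with $f(0)=0$ whose slopes are multiples of $\delta$. It has at most $(K/\delta)^k$ elements. For $f\in\mathcal F$, we obtain $\lfloor f\rfloor\in\mathcal F_\delta$ by rounding all slopes down and starting from $0$.

A *lottery* is a pair $x=(\mu,r)$, where $\mu$ is a distribution on $\{0,\dots,k\}$ and $r\ge0$ is a *surcharge*. Its mean is $|x|=\sum_j j\,\mu(j)+r$. Its *price* after $i$ ticks is
$$\langle x,f\rangle(i)=\sum_j\mu(j)\big(f(i+j)-f(i)\big)+Kr .$$
For $f\in\mathcal F$, the price lies between $|x|$ and $K|x|$, and it equals $K|x|$ when $i\ge k$. It is monotone in the slopes of $f$.

An integrable tick count $N$ defines the lottery in which $\mu$ is the law of $\min(N,k)$ and $r=\mathbb E[(N-k)^+]$. This lottery has mean $\mathbb E[N]$ and price $\mathbb E[f(i+N)]-f(i)$.

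### 3.2 Pareto Sets and Linear Programming

Suppose the stack below $X$ is summarized by a penalty $f$, and let $d_Z(i)$ be the optimal price of task $Z$ under $f$. If $X$ is replaced by $YZ$, then $Z$ faces $f$, but $Y$ faces $f+d_Z$. These updates can be exponentially small and exponentially numerous.

We replace them by rare, larger updates with the same mean. Put
$$q_Z=\min\{1,\;e(Z)/h\}.$$
With probability $q_Z$, we *sample* $Z$ and let $Y$ face $f+d_Z/q_Z$. Otherwise $Y$ faces $f$. The number of sampled entries below a task is its *level*.

We now build a table of prices $D^{\ell,f}_X(i)$, for $0\le\ell\le L$ and $f\in\mathcal F_\delta$, by descending induction on the level. It will satisfy
$$e(X)\le D^{\ell,f}_X(i)\le K e(X)\quad\text{for all } i,\qquad D^{\ell,f}_X(i)=Ke(X)\quad\text{for } i\ge k.\tag{4}$$
At level $L$, the entries with $i<k$ are set to $e(X)$.

**Definition 1.** The *Pareto set* $\mathfrak P^\ell_X$ is the polyhedron of all lotteries $x$ such that
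$$\langle x,f\rangle(i)\ge\big\lceil D^{\ell,f}_X(i)\big\rceil\qquad\text{for all } f\in\mathcal F_\delta \text{ and } 0\le i\le k.$$
Here $\lceil\cdot\rceil$ rounds up to a multiple of $\delta e(X)$.

The constraints with $i=k$ say that $|x|\ge e(X)$. The lottery with no ticks and surcharge $e(X)$ always belongs to $\mathfrak P^\ell_X$.

Fix $\ell<L$ and $f\in\mathcal F_\delta$. Consider vectors $d=(d_X(i))$ indexed by tasks and $0\le i<k$, always extended by $d_X(i)=Ke(X)$ for $i\ge k$. Define an operator $\Gamma=\Gamma^{\ell,f}$ by $(\Gamma d)_\bullet(i)=\lambda f'(i)$ and, for $X\ne\bullet$,
$$(\Gamma d)_X(i)=\min_{a\in A(X)}\sum_{YZ}\Delta(a,YZ)\Big[(1-q_Z)\,d_Y(i)+\min_{x=(\mu,r)\in\mathfrak P^{\ell+1}_Y}\Big(q_Z\langle x,f\rangle(i)+\sum_j\mu(j)\,d_Z(i+j)\Big)\Big].\tag{5}$$
The inner minimum is attained, since it is a feasible and bounded linear program. For $i\ge k$, the formula gives $Ke(X)$ by (2), in agreement with the extension.

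**Lemma 2.** *The operator $\Gamma^{\ell,f}$ has a unique fixed point $D^{\ell,f}$ satisfying (4). Every $y\le\Gamma y$ satisfies $y\le D^{\ell,f}$, and every positive $z\ge\Gamma z$ satisfies $z\ge D^{\ell,f}$. The whole table can be computed by linear programming within the time bound of Theorem 2.*

Sampling can only help the planner, who sees the sample but is free to ignore it. Up to rounding, the table therefore contains lower bounds.

**Lemma 3.** *Every policy of finite mean, started from the stack $X$, satisfies*
$$D^{\ell,f}_X(i)\le\mathbb E[f(i+N)]-f(i)+(L-\ell)\,\delta\,\mathbb E[N].$$

Next, magnifying an update by $1/q_Z$ does not take us outside the set of penalties.

**Lemma 4.** *Let $\ell<L$, $f\in\mathcal F_\delta$ and $D=D^{\ell,f}$. For every task $Z$, both $f+D_Z$ and $g_Z=f+D_Z/q_Z$ belong to $\mathcal F$. If $a$ attains the minimum in (5) for $d=D$ at $(X,i)$, then*
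$$D_X(i)\ge\sum_{YZ}\Delta(a,YZ)\Big[D_Z(i)+(1-q_Z)\,D_Y(i)+q_Z\,D_Y^{\ell+1,\lfloor g_Z\rfloor}(i)\Big].\tag{6}$$

### 3.3 From Tables to Policies

In the real system, every task has to be executed, whether or not it was sampled. We now construct a policy whose expected penalty is nevertheless close to
$$V=D^{0,f_0}_{\hat X}(0).$$

The policy counts the ticks $i$. It treats each stack entry as either *regular* or *abandoned*. A regular entry carries a label $(\ell,f,u)$, consisting of a level, a penalty, and a *sampling error* $u\in\mathbb R^{k+1}$. The initial entry is regular with label $(0,f_0,0)$. The *height* of a stack $w$ is $e(w)$.

**Policy $\pi$.**

1. As soon as the height exceeds $H$, follow $\pi^{\mathrm E}$ for the rest of the run.
2. Otherwise, if the top entry is abandoned, follow $\pi^{\mathrm E}$ for one step. Any entries created are abandoned too.
3. Otherwise, if the top entry is $\bullet$, execute it.
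4. Otherwise, let the top entry be $X$ with label $(\ell,f,u)$. Play a minimizing action from Lemma 4 for $(X,i)$, with outcome $YZ$.
   - Give $Z$ the label $(\ell,f,u)$.
   - Toss a coin $\xi\in\{0,1\}$ with mean $q_Z$. Give $Y$ the level and penalty $(\ell,f)$ if $\xi=0$, and $(\ell+1,\lfloor g_Z\rfloor)$ if $\xi=1$.
   - Give $Y$ the error $u+(\xi-q_Z)v$, where $v_j=(D_Z^{\ell,f})'(j)/q_Z$ for $0\le j<k$ and $v_k=Kh$.
   - If this error has maximum norm greater than $\eta$, *abandon* $Y$.

If $q_Z=1$, the error does not change. If $q_Z<1$, then $\|v\|_\infty\le Kh$ by (4). Note also that no regular entry ever lies above an abandoned one.

Let $\tau$ be the first time at which the stack is empty or its height exceeds $H$. Define the *value* of an entry $X$ as the function $D_X^{\ell,f}$ if it is regular, and as the constant $Ke(X)$ if it is abandoned. Let $\Psi$ be $f_0$ plus the values of all entries on the stack.

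**Lemma 5.** *Up to and including time $\tau$, every regular entry has level less than $L$. If $f$ is its penalty and $B$ is $f_0$ plus the values of the entries below it, then $|B'(i)-f'(i)|\le2\eta$ for all $i$. Moreover, $\Psi'(i)\le K+2\eta$ for all $i$.*

The main difficulty is to show that little work is abandoned. On a fixed stack, a large sampling error is unlikely. However, a run can visit exponentially many stacks, so a union bound fails. Furthermore, the policy sees the coins and may create more work exactly where the errors are large.

Let $A$ be the sum of $e(Y)$ over all entries $Y$ abandoned in Rule 4.

**Lemma 6.** $\mathbb E[A]\le\eta\,e(\hat X)/K$.

The proof interpolates between two quantities, in the spirit of reverse Hölder inequalities. One measures the sampling error and may grow when the policy creates extra work. The other must then decrease.

*Proof.* Put $\theta=4KH/\eta$ and $p=1/(2K)$. Consider a labelled entry $X$ with error $u$, and let $s$ be the height of the stack below it. At tick count $i$, define
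$$M(X)=\exp(-\theta^2K^2hs)\sum_{j=0}^k\cosh(\theta u_j),\qquad W(X)=2D_X^{\ell,f}(i)-e(X),$$
$$\varphi(X)=W(X)^{1-p}\,\big(e(X)M(X)\big)^p .$$
By (4), we have $e(X)\le W(X)\le(2K-1)e(X)$. Hence
$$e(X)M(X)^p\le\varphi(X)\le2K\,e(X)M(X)^p.\tag{7}$$

*One expansion.* Apply Rule 4 to $X$, and consider the labels of $Y$ and $Z$ before a possible abandonment. Clearly $M(Z)=M(X)$. If $q_Z<1$, then $\theta|v_j|\le\theta Kh\le1$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E_\xi\big[\exp(\pm\theta(\xi-q_Z)v_j)\big]\le1+\theta^2K^2h^2q_Z\le\exp\big(\theta^2K^2h\,e(Z)\big).$$
Thus $\mathbb E_\xi[M(Y)]\le M(X)$. This also holds if $q_Z=1$.

Let $\rho=\mathbb E[e(Y)+e(Z)]-e(X)$, which is nonnegative by (2). The preceding bound and (6) give
$$\mathbb E\big[e(Y)M(Y)+e(Z)M(Z)\big]\le(e(X)+\rho)\,M(X),\qquad \mathbb E\big[W(Y)+W(Z)\big]\le W(X)-\rho .$$
Apply Hölder's inequality over the outcome, the coin, and the two children:
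$$\begin{aligned}\mathbb E[\varphi(Y)+\varphi(Z)]&\le(W(X)-\rho)^{1-p}\big((e(X)+\rho)M(X)\big)^p\\&\le\varphi(X)\exp\Big(\frac{p\rho}{e(X)}-\frac{(1-p)\rho}{W(X)}\Big)\le\varphi(X).\end{aligned}\tag{8}$$
The last step uses $(1-p)/p=2K-1\ge W(X)/e(X)$.

*The whole run.* Define
$$\Phi=(2K)^{(k-i)^+}\sum_{X\text{ regular}}\varphi(X)\;+\sum_{Y\text{ abandoned so far in Rule 4}}e(Y)M(Y)^p .$$
By (8), an expansion does not increase $\Phi$ in expectation. Abandoning an entry does not increase it, by (7), and neither does removing a $\bullet$. A tick at $i<k$ multiplies each $\varphi$ by at most $2K$, again by (7), and divides the prefactor by $2K$. A tick at $i\ge k$ changes nothing. So $\Phi$, stopped at $\tau$, is a nonnegative supermartingale. Its initial value is at most $(2K)^{k+1}(k+1)^p\,e(\hat X)$.

When Rule 4 abandons $Y$, the error has just changed. Hence $e(Z)<h$, and the height below $Y$ is at most $2H$. Using (3),
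$$M(Y)\ge\tfrac12\exp\big(\theta\eta-2\theta^2K^2hH\big)=\tfrac12\exp(2KH).$$
By monotone convergence,
$$\mathbb E[A]\le(2K)^{k+1}(2k+2)^p\exp(-H)\,e(\hat X).$$
The claim follows because
$$\ln\big((2K)^{k+1}(2k+2)K/\eta\big)\le(k+1)(K+1)+K+1/\eta\le3kK+1/\eta\le H.\qquad\square$$

With abandonment under control, $\Psi$ serves as a forecast of the final penalty. An inaccurate label matters only when a tick occurs. The errors therefore add up over the ticks, and not over the much larger number of calls.

**Lemma 7.** $\mathbb E^\pi[f_0(N)]\le(1+8\eta)V$.

*Proof.* Let $I_n$, $\Psi_n$ and $A_n$ be the tick count, the function $\Psi$, and the accumulated part of $A$ at time $n$. Put $\psi_n=\Psi_n(I_n)$. Then $\psi_0=V$, and $\psi_n$ is at least $I_n$ plus the current height. Before $\tau$, there are three kinds of steps.

- *A regular entry is expanded.* By (6), $\psi$ does not increase in expectation before the abandonment test. Abandoning $Y$ adds at most $Ke(Y)$.
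- *An abandoned entry is expanded.* The expected change is zero, since $\pi^{\mathrm E}$ attains the minimum in (2).
- *A $\bullet$ is executed at tick count $i$.* Let $B$ be the function $\Psi$ of the remaining stack. The expected change is $\lambda(B'(i)-f'(i))$ if the entry is regular with penalty $f$, and $\lambda(B'(i)-K)$ if it is abandoned. By Lemma 5, both are at most $2\eta\lambda$.

Hence $\psi_n-2\eta I_n-KA_n$, stopped at $\tau$, is a supermartingale. Using $I_n\le\psi_n$, Lemma 6 and $e(\hat X)\le V$, we obtain
$$\mathbb E[\psi_{\min(n,\tau)}]\le\bar V:=\frac{1+\eta}{1-2\eta}\,V .$$
In particular, almost surely only finitely many ticks occur before $\tau$. Almost every infinite run has infinitely many ticks, so $\tau<\infty$ almost surely. Fatou's lemma gives $\mathbb E[\psi_\tau]\le\bar V$. By Markov's inequality, the height at time $\tau$ exceeds $H$ with probability at most $\bar V/H$.

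Let $w$ be the stack at time $\tau$. From then on, $\pi$ follows $\pi^{\mathrm E}$, so the conditional expected penalty is at most $f_0(I_\tau)+Ke(w)$. This bound equals $\psi_\tau$ if $w$ is empty or $I_\tau\ge k$. In the remaining case, Lemma 5 and (4) give
$$\psi_\tau\ge\Psi_\tau(k)-k(K+2\eta)\ge f_0(I_\tau)+Ke(w)-2kK .$$
Therefore
$$\mathbb E^\pi[f_0(N)]\le\bar V+2kK\,\bar V/H=\frac{(1+\eta)(1+2\eta)}{1-2\eta}\,V\le(1+8\eta)V,$$
where the last step uses $\eta\le1/6$. $\square$

*Proof of Theorem 2.* Lemma 2 gives the running time, and Lemma 7 gives the bound for $\pi$. The bound on $V$ follows from Lemma 3, since $L\delta=\eta$ and $N\le f_0(N)$. $\square$

### 3.4 Total Cost

It remains to choose the tick rate and to express CVaR through penalties. We again measure $e$ in units of cost.

*Proof of Theorem 1.* Set
$$\gamma=\eta=\frac1{\lceil34/\varepsilon\rceil},\qquad m=\frac{\lceil\log_2(2/t)\rceil}{\gamma^2},\qquad k=4m,\qquad K=1+\Big\lceil\frac1{\gamma t}\Big\rceil,\qquad \omega=\frac1{t(K-1)}.$$
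Then $\omega\le\gamma$, and the additive term in Lemma 1 is at most $\gamma m$. When passing to uniform costs, multiply all costs by $2m$. The output is scaled back at the end.

For $b\in\{0,\dots,k\}$, let $f_{[b]}(j)=j+(K-1)(j-b)^+$. Every policy satisfies
$$b+\omega\,\mathbb E[f_{[b]}(N)]=b+\tfrac1t\,\mathbb E[(N-b)^+]+\omega\,\mathbb E[N]\ \ge\ \mathrm{CVaR}_t(N).\tag{9}$$
Apply Theorem 2 to every $f_{[b]}$ and every rate $\lambda=m/(2^je(\hat X))$ with $0\le j\le\lceil\log_2(1/t)\rceil$. All these rates are at most $1$. Each application yields a policy and a number $V_{\lambda,b}$. Define
$$U_{\lambda,b}=\frac{(1+8\gamma)(b+\omega V_{\lambda,b})+\gamma m}{(1-\gamma)\lambda}.$$
By Theorem 2, (9) and Lemma 1, the corresponding policy has $\mathrm{CVaR}_t(R)\le U_{\lambda,b}$. We output the smallest of these numbers and its policy.

Write $C^*=\mathrm{CVaR}_t^*$. Since $e(\hat X)\le C^*\le e(\hat X)/t$, one of the rates satisfies $m\le\lambda C^*\le2m$. Take a policy with $\mathrm{CVaR}_t(R)\le(1+\gamma)C^*$. By Lemma 1, it has
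$$\mathrm{CVaR}_t(N)\le(1+4\gamma)\lambda C^*\le k.$$
For this policy, the minimum in (1) is thus attained at an integer $b\in\{0,\dots,k\}$. At this $b$, the left side of (9) is at most $(1+\gamma)\mathrm{CVaR}_t(N)$. Theorem 2 now gives
$$U_{\lambda,b}\le\frac{(1+8\gamma)(1+\gamma)^2(1+4\gamma)+\gamma}{1-\gamma}\,C^*\le\exp(17\gamma)\,C^*\le(1+\varepsilon)\,C^* .$$
Finally, $k=O(\varepsilon^{-2}\log(2/t))$ and $Kk/\eta=(2/(\varepsilon t))^{O(1)}$, which yields the running time. $\square$

## 4 Lower Bounds

A stack can force the controller to commit to many gambles before seeing any of their results. This alone rules out a polynomial dependence on $1/\varepsilon$. Recall that the *exponential time hypothesis* (ETH) asserts that 3-SAT with $n$ variables requires time $2^{\Omega(n)}$ (Impagliazzo and Paturi 2001).

**Theorem 3.** *Fix a rational $t\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, the value $\mathrm{CVaR}_t^*$ of a recursive SSP of size $n$ cannot be approximated within a factor $1+\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$. Under ETH, there is a constant $c>0$ for which time $2^{\varepsilon^{-c}}n^{O(1)}$ is impossible as well. Both statements hold even for instances with an acyclic call graph.*

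*Proof sketch (see Appendix).* We reduce from maximum cut. For each vertex, the controller pushes one of two gambles, which encodes its side of the cut. Sums of two gamble outcomes identify pairs of vertices. One further random cost shapes the tail so that every uncut edge adds the same inverse-polynomial amount to the CVaR. $\square$

**Remark 1.** Theorem 1 does not extend to calls that return values. We adapt the simulation of probabilistic automata by Etessami and Yannakakis (2015). A procedure lets the controller push a word. While popping it, the procedure runs a given probabilistic automaton, passing the state as a return value. If the automaton rejects, the procedure calls itself twice. Every step costs $1$.

If some word is accepted with probability greater than $1/2$, always choosing it gives finite expected cost. Otherwise, the number of pending attempts is a submartingale with steps $\pm1$ under every policy. By optional stopping, the expected cost is then infinite. These two cases cannot be distinguished algorithmically (Paz 1971), so even finiteness of the optimal CVaR is undecidable.

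## 5 Conclusion

For one-exit recursive MDP with positive costs, CVaR at any fixed threshold can be minimized to any fixed relative accuracy in polynomial time. The stack matters for the decisions, but a sample of it carries enough information. Under ETH, the exponential type of dependence on $1/\varepsilon$ cannot be removed.

We leave three questions open. Our running time is quasi-polynomial in $1/t$, and we do not know whether a polynomial dependence on $\log(1/t)$ is possible for fixed $\varepsilon$. We have not determined the complexity of computing the exact value. Finally, our argument uses the stack order, so it does not cover branching processes in which the controller also chooses which pending task to run next.

## A Technical Appendix

### A.1 Proofs – Ticks and Tables

*Proof of Lemma 1.* A tick indicator $\zeta$ satisfies
$$\mathbb E[\exp(\gamma\zeta)]\le\exp(\lambda\gamma(1+\gamma))\qquad\text{and}\qquad\mathbb E[\exp(-\gamma\zeta)]\le\exp(-\lambda\gamma(1-\gamma)).$$
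Let $W$ be either $N-(1+\gamma)\lambda R$ or $(1-\gamma)\lambda R-N$. In both cases, $\exp(\gamma W)$ evaluated on the prefixes of the run is a nonnegative supermartingale starting at $1$. Fatou's lemma gives $\mathbb E[\exp(\gamma W)]\le1$.

Now use $y^+\le\exp(\gamma y-1)/\gamma$ in (1), with $b=(\ln(1/t)-1)/\gamma$. This gives $\mathrm{CVaR}_t(W)\le\ln(1/t)/\gamma$. Both inequalities follow by subadditivity and homogeneity. $\square$

*Proof of Lemma 2.* Assume that (4) holds at level $\ell+1$.

*Existence.* Each coordinate of $\Gamma$ is a finite-valued minimum of affine functions with nonnegative coefficients. So $\Gamma$ is monotone, concave and continuous. Choosing the lottery with no ticks and surcharge $e(Y)$ in (5) shows $\Gamma(Ke)\le Ke$. Every lottery in $\mathfrak P_Y^{\ell+1}$ has price at least $e(Y)$, so $d\ge e$ implies $\Gamma d\ge e$. The iterates $\Gamma^j(Ke)$ therefore decrease to a fixed point $D$ that satisfies (4).

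*Comparison.* All coordinates of $\Gamma0$ are positive, because $q_Ze(Y)>0$ and $\lambda f'(i)>0$. Let $y\le\Gamma y$, and let $z\ge\Gamma z$ be positive. Take the largest $\kappa\in[0,1]$ with $\kappa y\le z$. If $\kappa<1$, then
$$z\ge\Gamma z\ge\Gamma(\kappa y)\ge\kappa\,\Gamma y+(1-\kappa)\,\Gamma0>\kappa y$$
in every coordinate, contradicting maximality. Hence $y\le z$. Taking $y=D$ or $z=D$ proves both comparison statements and uniqueness.

*Computation.* By comparison, $D$ is the unique maximizer of $\sum_X\sum_{i<k}y_X(i)$ subject to $y\le\Gamma y$. This is a linear program. The outer minimum in (5) becomes one inequality per action. For each inner minimum, write the Pareto set as $\{x\ge0\mid Px\ge s\}$ and the objective as $c(y)^\top x$, where $c(y)$ is affine in $y$. By duality, a variable $w$ is at most this minimum if and only if some $\nu\ge0$ satisfies
$$P^\top\nu\le c(y)\qquad\text{and}\qquad w\le s^\top\nu .$$
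These constraints are linear in $(y,w,\nu)$.

There are $L|\mathcal F_\delta|$ such programs, each of size polynomial in the input, $k$ and $|\mathcal F_\delta|$. The previous level enters only through multiples of $\delta e(Y)$ that are at most $Ke(Y)$. Hence bit lengths do not grow from level to level, and the time bound follows. $\square$

*Proof of Lemma 3.* For $\ell=L$, the claim follows from $\mathbb E[N]\ge e(X)$ and the bounds on prices.

Let $\ell<L$ and $\alpha=(L-\ell)\delta$. Suppose $x$ is the lottery of a policy of finite mean for the stack $Y$. Let $\tilde x$ arise from $x$ by adding $\alpha|x|/K$ to the surcharge, which raises every price by $\alpha|x|$. The rounding in Definition 1 adds at most $\delta e(Y)\le\delta|x|$. So the induction hypothesis gives $\tilde x\in\mathfrak P_Y^{\ell+1}$.

For $i<k$, define
$$z_X(i)=\inf_\sigma\mathbb E^\sigma[f(i+N)-f(i)+\alpha N],$$
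where $\sigma$ ranges over the policies of finite mean for the stack $X$. This is positive. For $i\ge k$, the same infimum is at least the conventional value $z_X(i)=Ke(X)$. By Lemma 2, it suffices to show $z\ge\Gamma z$. This is immediate for $\bullet$.

For $X\neq\bullet$, take any policy of finite mean and condition on its first action and the outcome $YZ$. Its behaviour until $Y$ is completed is a policy for the stack $Y$, with some lottery $x=(\mu,r)$. Conditioned on the history up to that point, its later behaviour is a policy for the stack $Z$. So the conditional value of the objective is at least
$$\langle x,f\rangle(i)+\alpha|x|+\sum_j\mu(j)\,z_Z(i+j).$$
The first two terms add up to $\langle\tilde x,f\rangle(i)$, which is at least $z_Y(i)$. The expression is therefore at least
$$(1-q_Z)\,z_Y(i)+q_Z\langle\tilde x,f\rangle(i)+\sum_j\mu(j)\,z_Z(i+j).$$
This bounds the bracket in (5) from above. Averaging over the first action and the outcome proves $z\ge\Gamma z$. $\square$

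*Proof of Lemma 4.* We use three operations on lotteries.

- *Mixing* lotteries averages their prices.
- *Composing* $x=(\mu,r)$ with $z_0,\dots,z_k$ means playing $z_j$ after outcome $j$ of $x$. Surcharges are added in expectation, and the expected excess of the total count over $k$ is moved into the surcharge. The resulting price is $\langle x,f\rangle(i)+\sum_j\mu(j)\langle z_j,f\rangle(i+j)$.
- *Magnifying* a lottery $z$ with $|z|\le Ke(Z)$ means dividing its surcharge and the probabilities of its nonzero outcomes by $q_Z$. The remaining probability goes to $0$. The result $z^+$ has price $\langle z,f\rangle/q_Z$. It is a lottery, because either $q_Z=1$ or the nonzero outcomes of $z$ have total probability at most $Ke(Z)=Kh\,q_Z\le q_Z$.

Call a vector $d\le Ke$ *representable* if for each task $X$ there is a set $S_X$ of lotteries with
$$d_X(i)=\min_{x\in S_X}\langle x,f\rangle(i)\qquad\text{for all } i\ge0 .$$
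Lotteries of mean greater than $Ke(X)$ never attain this minimum, so we discard them from $S_X$.

The vector $Ke$ is representable by pure surcharges. We claim that if $d$ is representable, then so is $\Gamma d$. For $\bullet$, use the lottery of a single tick with probability $\lambda$. For $X\ne\bullet$, choose an action $a$. For each outcome $YZ$, choose $y\in S_Y$, $x\in\mathfrak P_Y^{\ell+1}$ and $z_0,\dots,z_k\in S_Z$. Form the following lottery: draw $YZ$ from $\Delta(a,\cdot)$, then play $y$ with probability $1-q_Z$, and otherwise play $x$ composed with $z_0^+,\dots,z_k^+$. Minimizing its price at $i$ over all the choices gives exactly (5). This proves the claim.

If $d$ is representable, then $f+d_Z/q_Z$ is the pointwise minimum of the functions $f+\langle z^+,f\rangle$ with $z\in S_Z$. Each of these is an average of shifts of $f$ plus a constant, so it lies in $\mathcal F$. Hence $f+d_Z/q_Z\in\mathcal F$. Passing to the limit along $d=\Gamma^j(Ke)$ gives $g_Z\in\mathcal F$. By convexity, $f+D_Z=(1-q_Z)f+q_Zg_Z\in\mathcal F$.

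Finally, every $x=(\mu,r)\in\mathfrak P_Y^{\ell+1}$ satisfies
$$\begin{aligned}q_Z\langle x,f\rangle(i)+\sum_j\mu(j)D_Z(i+j)&=D_Z(i)+q_Z\langle x,g_Z\rangle(i)\\&\ge D_Z(i)+q_Z\langle x,\lfloor g_Z\rfloor\rangle(i)\\&\ge D_Z(i)+q_Z\,D_Y^{\ell+1,\lfloor g_Z\rfloor}(i).\end{aligned}$$
Inserting this into $D=\Gamma D$ proves (6). $\square$

### A.2 Proofs – Policies

*Proof of Lemma 5.* The entries below a regular entry are regular and do not change while it is on the stack. We claim that its label $(\ell,f,u)$ satisfies
$$\ell=\sum_{Z\text{ below}}q_Z+\frac{u_k}{Kh}\qquad\text{and}\qquad0\le B'(i)+u_i-f'(i)\le\ell\delta\quad\text{for } i<k.\tag{10}$$
This holds for the initial entry. In Rule 4, the entry $Z$ has the same label and the same entries below it as $X$.

For $Y$, both sides of the first identity increase by $\xi$. The sum $B'(i)+u_i$ increases by $\xi\,(D_Z^{\ell,f})'(i)/q_Z$. The slope $f'(i)$ increases by the same amount, less a rounding loss in $[0,\xi\delta]$. So (10) is preserved.

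An entry expanded before $\tau$ has $\|u\|_\infty\le\eta$ and height at most $H$ below it. By (10), its level is at most $(H+1)/h=L-2$. Its children thus have level at most $L-1$, and Rule 4 is always well defined.

For $i<k$, (10) gives $|B'(i)-f'(i)|\le\eta+L\delta=2\eta$. For $i\ge k$, both slopes equal $K$.

If there is no regular entry, then $\Psi'=f_0'$. Otherwise, consider the topmost regular entry $X$. The entries above it have constant values, so Lemma 4 gives
$$\Psi'=B'+(D_X^{\ell,f})'\le(f+D_X^{\ell,f})'+2\eta\le K+2\eta.\qquad\square$$

### A.3 Proofs – Lower Bounds

*Proof of Theorem 3.* Maximum cut in unweighted graphs is NP-hard (Garey, Johnson, and Stockmeyer 1976). Take a graph on the vertices $1,\dots,n$ with $n\ge2$. For $x\in\{0,1\}^n$, let $\mathrm{un}(x)$ be the number of edges $uv$ with $x_u=x_v$.

*Gambles.* Put $M=16n^3+2n$, $B=13Mn$ and $q=t/n$. For a vertex $v$ and a side $y\in\{0,1\}$, let
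$$s_{v,y}=M+j+4nj^2,\qquad\text{where } j=2v-y.$$
These numbers lie in $(M,2M]$. The sum of two of them with distinct indices $j,j'$ determines $j+j'<4n$ and $j^2+j'^2$, and hence the pair $\{j,j'\}$.

Let $S_{v,y}$ be $0$ with probability $1-q$, and $11M\pm s_{v,y}$ with probability $q/2$ each. For $x\in\{0,1\}^n$, let $S=\sum_vS_{v,x_v}$ with independent summands. Then $0\le S\le B$. Define
$$Q=\{22M+s_{u,y}+s_{v,y}\mid uv\text{ is an edge},\ y\in\{0,1\}\}\subseteq(24M,26M].$$
One nonzero summand gives $S\le13M$, and three or more give $S\ge27M$. Two nonzero summands with at least one minus sign give $S\le23M$. Therefore
$$\Pr[S\in Q]=\beta\cdot\mathrm{un}(x),\qquad\text{where } \beta=(q/2)^2(1-q)^{n-2}\ge\frac{t^2(1-t)}{4n^2}.$$
The mean of $S$ does not depend on $x$. Its second moment is $q\sum_vs_{v,x_v}^2$ plus a term that does not depend on $x$.

*Shaping the tail.* Put $\kappa=(1-t)/(2B)$ and
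$$g(s)=ts+\kappa\big(s^2+\mathbf 1_Q(s)\big).$$
The slopes $g'(0),\dots,g'(B-1)$ are nondecreasing, since the second differences of $s^2$ equal $2$ and those of $\mathbf 1_Q$ are at least $-2$. They lie in $[t,1]$. So there is a random variable $J\in\{0,\dots,B\}$, independent of $S$, with $\Pr[J\le j]=g'(j)$ for $j<B$. It satisfies $\mathbb E[(s-J)^+]=g(s)$ for integers $0\le s\le B$. Moreover,
$$\Pr[S-J>0]\le nq=t\le\Pr[J=0]\le\Pr[S-J\ge0].$$
Thus $b=0$ attains the minimum in (1), and
$$\mathrm{CVaR}_t(S-J)=\tfrac1t\,\mathbb E[g(S)]=\mathbb E[S]+\tfrac{\kappa}{t}\big(\mathbb E[S^2]+\beta\cdot\mathrm{un}(x)\big).\tag{11}$$

*The instance.* The initial task is $P_1$.

- For $v\le n$, task $P_v$ has actions $y\in\{0,1\}$. Action $y$ costs $1+(\kappa q/t)(4M^2-s_{v,y}^2)$ and replaces $P_v$ by $P_{v+1}T_{v,y}$.
- Task $P_{n+1}$ costs $1$, draws $J$, and calls a task that costs $1+B-J$ and finishes.
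- Task $T_{v,y}$ costs $1$, draws $S_{v,y}$, and calls a task that costs $1+S_{v,y}$ and finishes.

The instance has polynomial size and an acyclic call graph. Clearing denominators makes the costs integral without changing any ratios.

All choices precede all random transitions, so a policy is just a distribution over vectors $x$. By concavity, some single $x$ is optimal. The action costs cancel the dependence of $\mathbb E[S^2]$ on $x$ in (11). Hence
$$\mathrm{CVaR}^*_t=C_0+\frac{\kappa\beta}{t}\,\min_x\mathrm{un}(x),$$
where $C_0$ is computable in polynomial time.

For fixed $t$, we have $\mathrm{CVaR}_t^*=O(n^4)$ and $\kappa\beta/t=\Omega(n^{-6})$. An approximation with a suitable $\varepsilon=\Theta(n^{-10})$ therefore determines the maximum cut. This proves the first statement.

Composing with a polynomial reduction from 3-SAT with $r$ variables gives instances of size $r^{O(1)}$ with $1/\varepsilon=O(r^a)$ for some constant $a$. For $c=1/(2a)$, an algorithm with running time $2^{\varepsilon^{-c}}$ times a polynomial would then solve 3-SAT in time $2^{O(\sqrt r)}$, contradicting ETH. $\square$
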